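\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\xc}{\hat x_{\mathrm c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sign}

\title{Event-based State Estimation: The Minimal Bus Load of Emulation,\\ up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An event-based estimator emulates a centralized observer by supplying it with surrogate measurements that lie within given thresholds of the true ones. We ask how much communication this requires. The setting is a detectable linear system with any number of scalar sensors, process disturbances of bounded power, measurement noise bounded by a fixed fraction $\theta<1$ of the thresholds, and deterministic protocols on a lossless bus where sensors overhear each other. An explicit quantity $\Lambda$, the Kalman information rate of the best convex combination of sensors, gives the minimal worst-case average load up to a logarithmic factor for packets of fixed size. Every protocol must convey $\Lambda$ bits per step, and a sequential Kalman filter with innovation triggers needs only $O(\Lambda)$ one-bit packets per step. The constant depends on $\theta$ alone. When packets carry raw measurements, the minimal peak load is the rank of the output matrix, up to a factor depending on $\theta$ alone. Overhearing is essential: on a family of systems with $N$ sensors, fewer than six packets per step suffice on average, whereas simultaneous triggers need $\Omega(N/\log N)$ and schedules need $N$.
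\end{abstract}

\section{Introduction}

The purpose of event-based estimation is to save communication. Its worst-case theory, however, deals mainly with the estimation error, and the savings are usually measured afterwards. A designer who has to dimension a network needs to know in advance how much traffic a given accuracy will cause, and whether another protocol could do with much less.

The emulation-based design of Trimpe \cite{Tr17} is a natural setting for this question. Sensors on a common bus run copies of a given centralized observer, and sensor $i$ transmits when its measurement is at least $\delta_i$ away from the common prediction. The estimate then provably stays close to the centralized one. Problem~1 of \cite{Tr17} asks for this guarantee together with reduced communication. The reduction is demonstrated in simulations and experiments, but no bound on it is proved, and the bus is assumed to be wide enough for all sensors to transmit in the same step.

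In this article, we bound the communication from both sides. Consider $x(k)=Ax(k-1)+v(k-1)$ with $N$ scalar measurements $y_i=C_ix+w_i$. Let $(A,C)$ be detectable, let $v$ have power at most $\sigma^2$, and let $|w_i|\le\theta\delta_i$ with $\theta<1$. Define
\begin{equation}\label{eq:intro}
\Lambda:=\max_{p}\ \frac1{4\pi}\int_0^{2\pi}\log_2\det\Big((e^{\mathrm j\omega}I-A)^*(e^{\mathrm j\omega}I-A)+\sigma^2\sum_{i=1}^N p_i\frac{C_i\tp C_i}{\delta_i^2}\Big)\,d\omega ,
\end{equation}
where $p$ ranges over the probability vectors. This is a concave maximization problem. Call a protocol \emph{emulating} if, as in \cite{Tr17}, it lets all agents reproduce every $y_i(k)$ to within $\delta_i$ at time $k$. For deterministic protocols on a lossless bus, the contributions are the following:
\begin{enumerate}
\item The least worst-case average number $\mu_b^\star$ of packets per step, over all emulating protocols with $b$-bit payloads, satisfies
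\[
\frac{\Lambda}{2\,\big(b+2+\log_2N+\log_2(1+1/\Lambda)\big)}\ \le\ \mu_b^\star\ \le\ K_\theta\,\Lambda ,
\]
where $K_\theta$ depends on $\theta$ only (Theorem~\ref{thm:main}). The order of the upper bound is attained on some systems, and the term $\log_2N$ is needed on others (Proposition~\ref{prop:sharp}).
\item The upper bound is achieved by a Kalman filter with innovation triggers that are re-evaluated after each overheard packet. With raw measurements as payloads and $\theta=1/2$, it sends at most $8\Lambda$ packets per step on average (Theorem~\ref{thm:upper}).
\item With raw measurements as payloads, the least peak load is $\rank C$, up to a factor depending on $\theta$ only. For $\theta=1/2$, one protocol has peak load at most $26\rank C$ and average load at most $16\Lambda$ (Theorem~\ref{thm:peak}).
\item No bounds of this kind hold for schedules, or for triggers that decide simultaneously as in \cite{Tr17} (Theorem~\ref{thm:sep}).
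\end{enumerate}
The sensors enter \eqref{eq:intro} only through the convex hull of the matrices $C_i\tp C_i/\delta_i^2$. In particular, the upper bounds do not depend on how many sensors there are.

\subsection{Related work}

Estimator copies on a shared network were used by Yook et al.\ \cite{Yo02} and by Trimpe and D'Andrea \cite{TrDA11}, who combined a Kalman filter with innovation triggers. Muehlebach and Trimpe \cite{MuTr18} synthesize gains and thresholds for the architecture of \cite{Tr17}, with large thresholds serving as a proxy for low traffic. Transmission rates of particular triggers have been analyzed for Gaussian noise \cite{Wu13,Ha15,We16}, and the optimal trade-off is known for scalar autoregressive sources with one sensor \cite{ChMa17}.

The data-rate theorems \cite{NaEv04,TaMi04} give the least bit rate for a bounded error, and event-based encoders are nearly optimal for stabilization \cite{Pe17}. These results do not prescribe an accuracy. For a prescribed accuracy and a single encoder, there are the Gaussian sequential rate-distortion function \cite{Ta17} and entropy bounds for systems with uncertain inputs \cite{SiMi20}. We know of no earlier upper and lower bounds on the load of multi-sensor event-based estimation that agree up to a logarithm for every system.

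The filter we use is not new in kind. Selective updates are classical in set-membership identification \cite{DaHu87}, and sequential censoring in Kalman filters appears in \cite{YoXi13,BeGi17}. Our analysis treats a packet as a prediction mistake in the sense of online learning \cite{Li88}. The energy and determinant relations in Lemma~\ref{lem:path} are dynamic versions of those for the second-order perceptron and ridge regression \cite{CCG05,ZhKa13}, and $\Lambda$ is an analogue, per unit of time, of the maximal information gain \cite{Sr10}. The lower bound combines a volume argument with the subdeterminant estimate of Nikolov \cite{Ni15}. Related entropy bounds for kernel classes \cite{Tak22} count the singular values above the resolution. Here the small singular values must be counted too, as they can make up all of $\Lambda$.

The peak bound builds on optimal design \cite{KW60}, spectral sparsification \cite{BSS12} and the relaxation method \cite{Ag54}. Solving static linear inequalities by broadcasting violated constraints is known in distributed optimization \cite{VWW20}. The gap between schedules and triggers is similar to that between membership and equivalence queries \cite{An88}.

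\subsection{Notation}

We write $\N_N=\{1,\dots,N\}$, and $\Delta_N$ for the set of probability vectors in $\R^N$. The norm $\|\cdot\|$ is Euclidean, $\|\xi\|_G^2=\xi\tp G\xi$, and $\preceq$ is the semidefinite order. From here on, $\log$ has base two. A quadratic form is identified with its symmetric matrix.

\section{Problem statement: emulation with least communication}

\subsection{Networked dynamic system}

The process and the sensors are given, for $k\ge1$, by
\begin{align}
x(k)&=Ax(k-1)+Bu(k-1)+v(k-1),\label{eq:x}\\
y_i(k)&=C_ix(k)+w_i(k),\qquad i\in\N_N,\label{eq:y}
\end{align}
with $x(k)\in\R^n$ and $y_i(k)\in\R$. A vector sensor with a threshold on each component counts as several scalar sensors. The matrix $C\neq0$ has rows $C_i$, and $(A,C)$ is detectable. Thresholds $\delta_i>0$ are given.

\begin{assum}\label{ass:noise}
For a known $\theta\in[0,1)$, $|w_i(k)|\le\theta\delta_i$ for all $i$ and $k$.
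\end{assum}

Packets are sent one at a time. The \emph{record} is the ordered list of the packets sent so far, each with its time step, sender and payload.

\begin{assum}\label{ass:bus}
Every packet reaches all agents before the next one is sent. The input $u(k)$ is determined by the record through step $k$.
\end{assum}

Both assumptions are in force throughout. A \emph{protocol} works as follows. Before each packet, every sensor decides whether to request the bus, with which priority and with which payload. These decisions are arbitrary Borel functions of the time, the record, and the sensor's own past and present measurements. The request of highest priority wins, with ties broken by index. A step ends when there is no request, which must happen after finitely many packets.

\subsection{Reference design}

As in \cite{Tr17}, the reference is a centralized observer
\begin{equation}\label{eq:central}
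\xc(k)=(I-LC)\big(A\xc(k-1)+Bu(k-1)\big)+Ly(k),
\end{equation}
where $\Phi:=(I-LC)A$ satisfies $\|\Phi^k\|\le m_{\mathrm c}\rho_{\mathrm c}^k$ with $\rho_{\mathrm c}<1$.

A protocol is \emph{emulating} if the record through step $k$ determines a surrogate measurement $\hat y(k)$ with
\begin{equation}\label{eq:emul}
|y_i(k)-\hat y_i(k)|\le\delta_i\qquad\text{for all }i,\ k,
\end{equation}
for every $x(0)$, every $v$, and every $w$ allowed by Assumption~\ref{ass:noise}. Each agent can then run \eqref{eq:central} with $\hat y$ in place of $y$. Call the result $\hat x$, and let $\hat x(0)=\xc(0)$. The difference $e=\xc-\hat x$ obeys $e(k)=\Phi e(k-1)+L(y(k)-\hat y(k))$, so
\begin{equation}\label{eq:ebound}
\sup_k\|e(k)\|\le\frac{m_{\mathrm c}}{1-\rho_{\mathrm c}}\,\|L\|\,\|(\delta_1,\dots,\delta_N)\| .
\end{equation}
This is the guarantee of \cite{Tr17} for identical estimator copies. The scheme of \cite{Tr17} is emulating: the surrogate of a silent sensor is its predicted measurement. Condition \eqref{eq:emul} serves all gains $L$ at once. Corollary~\ref{cor:fixed} treats protocols that are built for a single gain.

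\subsection{Problem statement}

Fix $\sigma>0$. A run of length $T$ is \emph{admissible} if
\begin{equation}\label{eq:power}
\|x(0)\|^2+\sum_{k=0}^{T-1}\|v(k)\|^2\le\sigma^2T .
\end{equation}
This allows both persistent disturbances and rare large ones. Any positive definite weighting in \eqref{eq:power} can be absorbed by a change of state coordinates. For a given protocol, let $M_T$ be the supremum of the number of packets over the admissible runs of length $T$. The \emph{average load} is
\[
\mu(\sigma):=\limsup_{T\to\infty}M_T/T .
\]
The \emph{peak load} is the supremum of the number of packets in one step, with no restriction on $x(0)$ and $v$.

\begin{problem}\label{pro:avg}
Find the least average load of an emulating protocol, and a protocol that comes close to it.
\end{problem}

\begin{problem}\label{pro:peak}
Do the same for the peak load.
\end{problem}

Dividing $y_i$, $C_i$ and $w_i$ by $\delta_i$, and rescaling $L$ accordingly, we take $\delta_i=1$ from now on.

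\subsection{The rate $\Lambda$}

For $S\succeq0$, $p\in\Delta_N$ and $\sigma\ge0$, put
\begin{align*}
W(\omega)&:=(e^{\mathrm j\omega}I-A)^*(e^{\mathrm j\omega}I-A), &
J(S)&:=\frac1{4\pi}\int_0^{2\pi}\log\det\big(W(\omega)+S\big)\,d\omega,\\
S(p)&:=\sum_{i}p_iC_i\tp C_i, &
\Lambda(\sigma)&:=\max_{p\in\Delta_N}J\big(\sigma^2S(p)\big).
\end{align*}
Let $h(A)=\sum_j\log\max\{1,|\lambda_j|\}$, where $\lambda_j$ are the eigenvalues of $A$.

\begin{lemma}\label{lem:J}
The function $J$ is finite, concave and nondecreasing. It satisfies $J(0)=h(A)$, and $J(S+\varepsilon I)\to J(S)$ as $\varepsilon\downarrow0$. The maximum defining $\Lambda$ is attained, $\Lambda(\sigma)\to h(A)$ as $\sigma\downarrow0$, and
\begin{equation}\label{eq:scale}
0<\Lambda(\sigma)\le\Lambda(a\sigma)\le a^2\Lambda(\sigma)\qquad(\sigma>0,\ a\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Jensen's formula gives $J(0)=h(A)\ge0$. Concavity and monotonicity are inherited from $\log\det$, and the limit in $\varepsilon$ follows by monotone convergence. Together with monotonicity, this limit shows that $J$ is upper semicontinuous. Hence the maximum is attained and $\Lambda(\sigma)\to h(A)$. Since $W(\omega)\succ0$ for almost all $\omega$, we have $J(S)>J(0)$ for $S\ne0$. Finally, concavity gives $J(S)\ge a^{-2}J(a^2S)+(1-a^{-2})J(0)\ge a^{-2}J(a^2S)$.
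\end{proof}

\begin{remark}
For detectable $(A,S)$, $J(S)$ is the information that a stationary Kalman filter gains per step when the process noise covariance is $I$ and the measurement information matrix is $S$. We do not use this interpretation. For a scalar process $A=a$ with any number of sensors $C_i=1$,
\[
\Lambda(\sigma)=\frac12\log\frac{\alpha+\sqrt{\alpha^2-4a^2}}2,\qquad \alpha=1+a^2+\sigma^2 .
\]
As $\sigma\to0$, this is of order $\sigma^2$ for $|a|<1$, is of order $\sigma$ for $|a|=1$, and tends to $\log|a|$ for $|a|>1$.
\end{remark}

Both bounds on the load reach $J$ through a periodic version of the dynamics. For $m\ge2$ and $S_k\succeq0$, let $\mathcal K(S_0,\dots,S_{m-1})$ be the quadratic form
\[
\sum_{k=0}^{m-1}\big(\|\xi_k-A\xi_{k-1}\|^2+\xi_k\tp S_k\xi_k\big),\qquad \xi_{-1}:=\xi_{m-1},
\]
on $\R^{nm}$. Write $\mathcal K_m(S)$ when all $S_k$ equal $S$.

\begin{lemma}\label{lem:cyclic}
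\begin{enumerate}
\item $\det\mathcal K(S_0,\dots,S_{m-1})\le\det\mathcal K_m\big(\frac1m\sum_kS_k\big)$.
\item If $W(\omega)+S\succ0$ for all $\omega$, then $\frac1{m}\log\det\mathcal K_m(S)\to 2J(S)$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $m$ cyclic shifts of $(S_k)$ give matrices with the same determinant, and their average is $\mathcal K_m(\frac1m\sum_kS_k)$. Concavity of $\log\det$ proves (i). The discrete Fourier transform block-diagonalizes $\mathcal K_m(S)$, with blocks $W(2\pi\ell/m)+S$ for $\ell=0,\dots,m-1$. Thus (ii) is the convergence of Riemann sums of a continuous function.
\end{proof}

\section{Event-based state estimation with sequential triggering}\label{sec:protocol}

We make two changes to the architecture of \cite{Tr17}. The prediction used for triggering comes from a separate filter, and the sensors decide one after another, each taking into account what it has just heard.

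\subsection{State predictor}

All agents keep a vector $z\in\R^n$ and a matrix $P\succ0$. Initially $z=0$ and $P=qI$, where $q>0$ is a parameter. Step $k$ begins with
\begin{equation}\label{eq:time}
z\leftarrow Az+Bu(k-1),\qquad P\leftarrow APA\tp+qI .
\end{equation}
An \emph{update} with $y_i(k)$ computes $r=y_i(k)-C_iz$ and $s=C_iPC_i\tp$, and sets
\begin{equation}\label{eq:update}
z\leftarrow z+\frac{r}{1+s}\,PC_i\tp,\qquad P^{-1}\leftarrow P^{-1}+C_i\tp C_i .
\end{equation}
These are the Kalman filter equations. No stochastic model is assumed, and the predictor makes no use of silence.

\subsection{Event trigger}

After \eqref{eq:time}, the sensors take turns in the order $i=1,\dots,N$. With the current value of $z$,
\begin{equation}\label{eq:trigger}
\text{sensor $i$ sends $y_i(k)$}\quad\Longleftrightarrow\quad|y_i(k)-C_iz|\ge1 .
\end{equation}
If it sends, all agents set $\hat y_i(k)=y_i(k)$ and perform \eqref{eq:update}. Otherwise they set $\hat y_i(k)=C_iz$. Hence \eqref{eq:emul} holds for arbitrary signals.

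A silent turn needs no packet. After a packet from sensor $j$, the sensors $i>j$ that satisfy \eqref{eq:trigger} request the bus, and the smallest index wins. Arbitration with fixed priorities therefore suffices, provided that pending requests are revised after each packet.

\subsection{Load analysis}

For later use, we analyze the predictor under an arbitrary rule that selects the pairs $(k,i)$ at which it is updated, each pair at most once. In a run of length $T$, number the updates $t=1,\dots,M$ in the order of execution, and let $r_t$ and $s_t$ be their values of $r$ and $s$. Let $p_i$ be the fraction of updates that use sensor $i$ (with $p\in\Delta_N$ arbitrary if $M=0$).

\begin{lemma}\label{lem:path}
In every admissible run,
\begin{align}
\sum_{t=1}^M\frac{r_t^2}{1+s_t}&\le\theta^2M+\frac{\sigma^2T}{q},\label{eq:energy}\\
\prod_{t=1}^M(1+s_t)&\le\det\mathcal K_{T+1}\Big(\frac{I+qM\,S(p)}{T+1}\Big).\label{eq:det}
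\end{align}
\end{lemma}

\begin{proof}
Let $V=\|x-z\|^2_{P^{-1}}$, which starts at $\|x(0)\|^2/q$. For every vector $\xi$,
\[
\xi\tp(APA\tp+qI)^{-1}\xi=\min\big\{\|\alpha\|^2_{P^{-1}}+\|\beta\|^2/q:\ A\alpha+\beta=\xi\big\}.
\]
Therefore \eqref{eq:x} and \eqref{eq:time} together increase $V$ by at most $\|v(k-1)\|^2/q$. For an update from $(z,P)$ to $(z_+,P_+)$, completing the square gives, for all $\xi$,
\[
\|\xi-z\|_{P^{-1}}^2+(y_i(k)-C_i\xi)^2=\|\xi-z_+\|^2_{P_+^{-1}}+\frac{r^2}{1+s}.
\]
Taking $\xi=x(k)$ shows that the update changes $V$ by $w_i(k)^2-r^2/(1+s)$. Summing and using $V\ge0$ proves \eqref{eq:energy}.

For \eqref{eq:det}, regard the selected pairs $(k,i)$ as fixed. Let $(\xi_0,\dots,\xi_T)$ be an auxiliary Gaussian vector in which $\xi_0$ and the differences $\xi_k-A\xi_{k-1}$ are independent with covariance $qI$. Its inverse covariance is $H_0/q$, where $H_0$ is the form $\|\xi_0\|^2+\sum_{k=1}^T\|\xi_k-A\xi_{k-1}\|^2$. The map from $\xi$ to $\xi_0$ and these differences is triangular with unit diagonal, so $\det H_0=1$.

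If update $t$ belongs to $(k,i)$, define $H_t$ by adding $q(C_i\xi_k)^2$ to $H_{t-1}$. Then $H_t/q$ is the inverse covariance after the first $t$ of these quantities $C_i\xi_k$ have been observed in independent standard Gaussian noise. The recursion for $P$ is the Kalman covariance recursion of this model. Thus $s_t$ is the variance of $C_i\xi_k$ under the covariance $qH_{t-1}^{-1}$, and the matrix determinant lemma gives $\det H_t=(1+s_t)\det H_{t-1}$. The product in \eqref{eq:det} therefore equals $\det H_M$.

Let $S_k$ be $q$ times the sum of $C_i\tp C_i$ over the updates of step $k$. Adding $\|\xi_0-A\xi_T\|^2$ to $H_M$ gives $\mathcal K(I,S_1,\dots,S_T)$ and does not decrease the determinant. Since $\sum_kS_k=qM\,S(p)$, Lemma~\ref{lem:cyclic}(i) completes the proof.
\end{proof}

An update with $|r|\ge1$ either has small $s$ and uses up the budget \eqref{eq:energy}, or has large $s$ and uses up the budget \eqref{eq:det}. We choose $q$ to balance the two. Fix $\eta>0$ with $\theta^2+\eta^2<1$, and set
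\begin{equation}\label{eq:tuning}
\bar\mu=\bar\mu(\sigma):=\frac{2\Lambda(\sigma/\eta)}{-\log(\theta^2+\eta^2)},\qquad q:=\frac{\sigma^2}{\eta^2\bar\mu}.
\end{equation}

\begin{lemma}\label{lem:count}
Let $q$ be given by \eqref{eq:tuning}, and let every update have $|r_t|\ge1$. Then, uniformly over admissible runs as $T\to\infty$,
\[
M\le\bar\mu T+o(T),\qquad \sum_{t=1}^M\log r_t^2\le\big(2\Lambda(\sigma/\eta)+\bar\mu\big)T+o(T).
\]
\end{lemma}

\begin{proof}
Since $M\le NT$ and $\Delta_N$ is compact, it suffices to consider a sequence of admissible runs with $T\to\infty$, $M/T\to\nu$ and $p\to p^\circ$. For any $\varepsilon>0$, the argument of $\mathcal K_{T+1}$ in \eqref{eq:det} is eventually $\preceq q\nu S(p^\circ)+\varepsilon I$. Apply Lemma~\ref{lem:cyclic}(ii) and let $\varepsilon\downarrow0$ to get
\begin{equation}\label{eq:gain}
\limsup\frac1T\sum_t\log(1+s_t)\le2J\big(q\nu S(p^\circ)\big)\le2\Lambda(\sqrt{q\nu}).
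\end{equation}

Suppose $\nu>\bar\mu$. We have $q\nu=(\nu/\bar\mu)(\sigma/\eta)^2$, so \eqref{eq:scale} and \eqref{eq:gain} give
\[
\limsup\frac1M\sum_t\log(1+s_t)\le\frac{2\Lambda(\sigma/\eta)}{\bar\mu}=-\log(\theta^2+\eta^2).
\]
On the other hand, the inequality of arithmetic and geometric means, $|r_t|\ge1$ and \eqref{eq:energy} give
\[
\prod_t(1+s_t)^{-1/M}\le\frac1M\sum_t\frac{r_t^2}{1+s_t}\le\theta^2+\frac{\sigma^2T}{qM}.
\]
In the limit, $\theta^2+\eta^2\le\theta^2+\eta^2\bar\mu/\nu$, which is a contradiction. Hence $\nu\le\bar\mu$.

For the second claim, use $\log r_t^2\le\log(1+s_t)+r_t^2/(1+s_t)$. In the limit, the first terms contribute at most $2\Lambda(\sigma/\eta)$ per step, by \eqref{eq:gain}. The second terms contribute at most $(\theta^2+\eta^2)\bar\mu\le\bar\mu$ per step, by \eqref{eq:energy}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:noise} and~\ref{ass:bus} hold. With the tuning \eqref{eq:tuning}, the protocol \eqref{eq:time}--\eqref{eq:trigger} is emulating, and
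\[
\mu(\sigma)\le\bar\mu(\sigma)\le\frac{2\,\Lambda(\sigma)}{-\eta^2\log(\theta^2+\eta^2)} .
\]
For $\theta=\eta=1/2$, this reads $\mu(\sigma)\le2\Lambda(2\sigma)\le8\Lambda(\sigma)$.
\end{theorem}

\begin{proof}
Each packet is an update with $|r|\ge1$. Apply Lemma~\ref{lem:count} and \eqref{eq:scale}.
\end{proof}

\subsection{Unknown disturbance power}

The tuning \eqref{eq:tuning} uses $\sigma$. The weighted majority method \cite{LW94} removes the need to know it accurately.

\begin{corollary}
For any $0<\sigma_-\le\sigma_+<\infty$, there is one emulating protocol with $\mu(\sigma)\le5\bar\mu(\sigma)$ for all $\sigma\in[\sigma_-,\sigma_+]$.
\end{corollary}

\begin{proof}
Run $m$ predictors $z_j$, tuned to $\sigma_j^2=2^j\sigma_-^2$ for $j=0,\dots,m-1$, where $\sigma_{m-1}\ge\sigma_+$. Give each the initial weight one. In the trigger and in the surrogate, replace $C_iz$ by a weighted median of the values $C_iz_j$. When $y_i(k)$ is sent, update the predictors with $|y_i(k)-C_iz_j|\ge1$ and halve their weights. They hold at least half of the total weight, so the total is multiplied by at most $3/4$.

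If $M$ packets are sent and predictor $j$ is updated $M^{(j)}$ times, then $2^{-M^{(j)}}\le m(3/4)^M$. Hence $M\le\frac52(M^{(j)}+\log m)$. Choose $j$ with $\sigma^2\le\sigma_j^2\le2\sigma^2$. Lemma~\ref{lem:count} and \eqref{eq:scale} give $M^{(j)}\le2\bar\mu(\sigma)T+o(T)$.
\end{proof}

\section{Minimal average load}

We now show that every protocol must convey $\Lambda(\sigma)$ bits per step, counting the information in timing, order and sender identity. This leads to the answer to Problem~\ref{pro:avg}.

\subsection{Information in the record}

Let $\mathcal N_T$ be the number of distinct records produced by the admissible runs of length $T$ with $x(0)=0$ and $w=0$.

\begin{theorem}\label{thm:lower}
Let $(A,C)$ be detectable and let Assumption~\ref{ass:bus} hold. Suppose that, in these runs, the record through step $T$ determines each $C_ix(k)$, $i\in\N_N$, $k\in\N_T$, to within $1$. Then
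\[
\liminf_{T\to\infty}\frac1T\log\mathcal N_T\ge\Lambda(\sigma).
\]
In particular, this holds for every emulating protocol.
\end{theorem}

\begin{proof}
We may assume that $\mathcal N_T$ is finite. The record determines $u$, so we subtract the response to $u$ and take $u=0$. Stack the disturbances into $\mathbf v\in\R^{nT}$, which ranges over the ball of radius $\sigma\sqrt T$. For $\ell=(k,i)$, write $C_ix(k)=g_\ell\tp\mathbf v$. Fix $p\in\Delta_N$ with positive entries. Put $S=\sigma^2S(p)$ and $p_\ell=p_i$, so that $\sum_\ell p_\ell=T$.

\emph{Step 1: volumes.} Let $\mathcal J$ be a set of $m$ indices $\ell$, and let $\Gamma_{\mathcal J}$ be the Gram matrix of the corresponding vectors $g_\ell$. Let $\beta_m$ be the volume of the unit ball in $\R^m$. The vector $(g_\ell\tp\mathbf v)_{\ell\in\mathcal J}$ fills an ellipsoid of volume $\beta_m(\sigma^2T)^{m/2}(\det\Gamma_{\mathcal J})^{1/2}$. By hypothesis, $\mathcal N_T$ cubes of side $2$ cover this ellipsoid. Hence
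\begin{equation}\label{eq:minor}
\sigma^{2m}\det\Gamma_{\mathcal J}\le\mathcal N_T^2\,\frac{4^m}{\beta_m^2T^m}\le\mathcal N_T^2\,\frac{m!}{T^m}.
\end{equation}
For the last inequality, let $a_m=m!\,\beta_m^2/4^m$. Then $a_0=a_1=1$, and $\beta_{m+2}=2\pi\beta_m/(m+2)$ gives $a_{m+2}/a_m=\frac{\pi^2}4\cdot\frac{m+1}{m+2}>1$.

\emph{Step 2: summing the minors.} By the multinomial theorem, $\sum_{|\mathcal J|=m}\prod_{\ell\in\mathcal J}p_\ell\le T^m/m!$. Expansion in principal minors and \eqref{eq:minor} therefore give
\begin{equation}\label{eq:sum}
\det\Big(I+\sigma^2\sum_\ell p_\ell g_\ell g_\ell\tp\Big)=\sum_{m=0}^{nT}\ \sum_{|\mathcal J|=m}\sigma^{2m}\det\Gamma_{\mathcal J}\prod_{\ell\in\mathcal J}p_\ell\ \le\ (nT+1)\,\mathcal N_T^2 .
\end{equation}
The change of variables from $\mathbf v$ to the states has determinant one. Thus the left side of \eqref{eq:sum} is $\det H$, where $H$ is the form
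\[
H(\xi)=\sum_{k=1}^T\big(\|\xi_k-A\xi_{k-1}\|^2+\xi_k\tp S\xi_k\big),\qquad \xi_0:=0 .
\]

\emph{Step 3: the determinant.} By detectability, there is $L$ with $\Phi=(I-LC)A$ stable. Every sequence satisfies
\[
\xi_k=\Phi\xi_{k-1}+(I-LC)(\xi_k-A\xi_{k-1})+LC\xi_k .
\]
We have $\sum_j\|\Phi^j\|^2<\infty$ and $\sigma^2(\min_ip_i)\,C\tp C\preceq S$. The Cauchy--Schwarz inequality thus gives $\|A\xi_T\|^2\le cH(\xi)$, with $c$ independent of $T$. Put $H'(\xi)=H(\xi)+\|A\xi_T\|^2$. The added form has rank at most $n$, so $\det H'\le(1+c)^n\det H$.

For $m\ge2$, split the indices of $\mathcal K_{mT}(S)$ into $m$ groups of $T$ consecutive ones. Each diagonal block equals $H'$, so Fischer's inequality gives $\det\mathcal K_{mT}(S)\le(\det H')^m$. Detectability implies $W(\omega)+S\succ0$ for all $\omega$. Letting $m\to\infty$ in Lemma~\ref{lem:cyclic}(ii) yields $\log\det H'\ge2TJ(S)$. With \eqref{eq:sum},
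\[
2\log\mathcal N_T\ge2TJ(S)-n\log(1+c)-\log(nT+1).
\]
So the lower limit is at least $J(\sigma^2S(p))$ for every positive $p$. Finally, mix a maximizer with the uniform vector, giving the latter the weight $\varepsilon$. Since $J$ is concave and nonnegative, the mixture has value at least $(1-\varepsilon)\Lambda(\sigma)$. Let $\varepsilon\downarrow0$.
\end{proof}

The proof uses neither causality nor the distribution of the data among sensors. It applies even to an encoder that knows the whole trajectory in advance. As $\sigma\downarrow0$, the bound tends to the rate $h(A)$ of the data-rate theorem.

The bound also extends, with a constant that depends on the observer, to protocols that only follow one given observer.

\begin{corollary}\label{cor:fixed}
Suppose that $C=DLC$ for a matrix $D$ with rows $D_i$. Let the record through step $k$ determine $\hat x(k)$ with $\|\xc(k)-\hat x(k)\|\le e^{\max}$ for all $k\ge0$, where $e^{\max}>0$. Then $\liminf_T\frac1T\log\mathcal N_T\ge\Lambda(\sigma/\gamma)$, where $\gamma=(1+\|\Phi\|)\,e^{\max}\max_i\|D_i\|$.
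\end{corollary}

\begin{proof}
For $w=0$, \eqref{eq:central} gives $Cx(k)=D\big(\xc(k)-\Phi\xc(k-1)-(I-LC)Bu(k-1)\big)$. Replacing $\xc$ by $\hat x$ recovers each $C_ix(k)$ to within $\gamma$. Apply Theorem~\ref{thm:lower} to $C/\gamma$.
\end{proof}

Such a $D$ exists exactly when $\ker LC=\ker C$. This holds for every Kalman gain $L=\Sigma C\tp R^{-1}$ with $\Sigma,R\succ0$.

\subsection{Packets of fixed size}

Let $\mu_b^\star(\sigma)$ be the infimum of $\mu(\sigma)$ over the emulating protocols whose payloads have $b$ bits. The following is the main result.

\begin{theorem}\label{thm:main}
For every $\theta\in[0,1)$ there is a constant $K_\theta$ with the following property. Let $(A,C)$ be detectable with $C\ne0$, let Assumptions~\ref{ass:noise} and~\ref{ass:bus} hold, and let $\sigma>0$ and $b\ge1$. Then, with $\Lambda=\Lambda(\sigma)$,
\[
\frac{\Lambda}{2\,\big(b+2+\log N+\log(1+1/\Lambda)\big)}\ \le\ \mu_b^\star(\sigma)\ \le\ K_\theta\,\Lambda .
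\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take a protocol with finite load $\mu$. There are $\binom{T+M}{M}$ ways to choose the numbers of packets in $T$ steps with total at most $M$. Each packet has $N2^b$ choices of sender and payload. So there are at most $\big(eN2^b(1+T/M)\big)^M$ records with at most $M$ packets. Take $M=\lceil(\mu+\varepsilon)T\rceil$, apply Theorem~\ref{thm:lower}, and let $\varepsilon\downarrow0$. This gives $\mu>0$ and
\[
\Lambda\le\mu\log\big(eN2^b(1+1/\mu)\big).
\]
Put $g=\Lambda/\mu$. If $g\le1$, the claim holds. Otherwise $1+1/\mu\le g(1+1/\Lambda)$, and hence
\[
g\le\log e+b+\log N+\log(1+1/\Lambda)+\log g .
\]
The claim follows from $\log g\le(g+1)/2$ and $\log e<3/2$.

\emph{Upper bound.} Put $\varepsilon=(1-\theta)/2$, $\theta'=\theta+\varepsilon<1$ and $\eta^2=(1-\theta'^2)/2$. Use \eqref{eq:time}--\eqref{eq:trigger}, with $\bar\mu$ and $q$ given by \eqref{eq:tuning} for $\theta'$. A triggered sensor now sends only the integer $\ell=\sgn(r)\lceil|r|/\varepsilon\rceil$. All agents use $C_iz+\varepsilon\ell$ in place of $y_i(k)$, both as surrogate and in the update.

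This value is within $\varepsilon$ of $y_i(k)$, so \eqref{eq:emul} holds. It is a measurement of $C_ix(k)$ with noise at most $\theta'$, and its innovation $\tilde r=\varepsilon\ell$ has $|\tilde r|\ge1$. Lemma~\ref{lem:count} therefore applies with $\theta'$ and $\tilde r$.

Encode $\ell$ by a sign bit, then $\lfloor\log|\ell|\rfloor$ zeros, then the binary expansion of $|\ell|$. This is Elias's prefix-free code, and its length is at most $2+2\log(1/\varepsilon)+\log\tilde r^2$. Send one bit per packet. The other sensors wait until the code word is complete. By both parts of Lemma~\ref{lem:count}, the load is at most
\[
\big(3+2\log(1/\varepsilon)\big)\bar\mu+2\Lambda(\sigma/\eta).
\]
By \eqref{eq:scale} and \eqref{eq:tuning}, this is at most $K_\theta\Lambda(\sigma)$ for a constant that depends on $\theta$ only.
\end{proof}

Much work on event-based estimation aims to extract the information contained in silence (see the discussion in \cite{Tr17}). In the present setting, Theorem~\ref{thm:main} limits what this can save. For fixed $b$, silence, timing and data-dependent priorities together improve on the quantized Kalman predictor by at most a logarithmic factor.

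\section{Minimal peak load}

We turn to Problem~\ref{pro:peak}. Call a protocol \emph{raw} if every payload is the sender's current measurement, as in \cite{Tr17} and in Section~\ref{sec:protocol}. Under \eqref{eq:trigger}, a large disturbance can still trigger all $N$ sensors in one step. We prevent this with a recovery procedure that uses no past data.

\subsection{Recovery procedure}

Let $d=\rank C$. Factor $C=\tilde CU$ with $\tilde C\in\R^{N\times d}$ and $U\in\R^{d\times n}$, both of rank $d$. Then $y_i=\tilde C_i\xi+w_i$ with $\xi=Ux(k)$. We use two published results.

The Kiefer--Wolfowitz theorem \cite{KW60} gives $p\in\Delta_N$ such that $\tilde S=\sum_ip_i\tilde C_i\tp\tilde C_i\succ0$ and $\tilde C_i\tilde S^{-1}\tilde C_i\tp\le d$ for all $i$, with equality whenever $p_i>0$.

The theorem of Batson, Spielman and Srivastava \cite[Theorem~3.1]{BSS12}, with oversampling factor $4$, states the following. If $\sum_if_if_i\tp=I$ in $\R^d$, there are $c_i\ge0$, at most $4d$ of them nonzero, with $I\preceq\sum_ic_if_if_i\tp\preceq9I$.

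Apply this to $f_i=\sqrt{p_i}\,\tilde S^{-1/2}\tilde C_i\tp$. Put $a_i=c_ip_i$ and $G=\sum_ia_i\tilde C_i\tp\tilde C_i$. Then $\tilde S\preceq G\preceq9\tilde S$, and $d\sum_ia_i=\tr(\tilde S^{-1}G)\le9d$. Thus
\begin{equation}\label{eq:design}
\sum_ia_i\le9,\qquad\tilde C_iG^{-1}\tilde C_i\tp\le d\quad\text{for all }i .
\end{equation}
These weights are computed offline. The procedure has two phases.
\begin{enumerate}
\item The sensors with $a_i>0$ send their measurements. All agents compute $\zeta=G^{-1}\sum_ia_i\tilde C_i\tp y_i$.
\item The sensors take turns, $i=1,\dots,N$. Let $r=y_i-\tilde C_i\zeta$. If $|r|<1$, then $\hat y_i=\tilde C_i\zeta$. Otherwise sensor $i$ sends $y_i$, all agents set $\hat y_i=y_i$, and $\zeta$ is replaced by its projection, in the norm $\|\cdot\|_G$, onto the slab $\{\zeta':|y_i-\tilde C_i\zeta'|\le\theta\}$.
\end{enumerate}

\begin{lemma}\label{lem:recovery}
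The procedure achieves \eqref{eq:emul} in the current step with at most $\kappa d$ packets, where $\kappa:=4+\lceil9\theta^2/(1-\theta)^2\rceil$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:emul} holds by construction. Phase (i) takes at most $4d$ packets. After it, $(\sqrt{a_i}\,\tilde C_i(\zeta-\xi))_i$ is an orthogonal projection of $(\sqrt{a_i}\,w_i)_i$. Hence $\|\zeta-\xi\|_G^2\le\sum_ia_iw_i^2\le9\theta^2$.

Each slab in phase (ii) is convex and contains $\xi$. A projection therefore decreases $\|\zeta-\xi\|_G^2$ by at least the squared length of the move. By \eqref{eq:design}, this squared length is
\[
\frac{(|r|-\theta)^2}{\tilde C_iG^{-1}\tilde C_i\tp}\ge\frac{(1-\theta)^2}{d}.
\]
So phase (ii) takes at most $9\theta^2d/(1-\theta)^2$ packets.
\end{proof}

\subsection{Load analysis}

\begin{theorem}\label{thm:peak}
Let Assumptions~\ref{ass:noise} and~\ref{ass:bus} hold, and let $d=\rank C$. Every raw emulating protocol has peak load at least $d$. For each $\sigma>0$, there is a raw emulating protocol with peak load at most $2\kappa d$ and $\mu(\sigma)\le2\bar\mu(\sigma)$. For $\theta=\eta=1/2$, its peak load is at most $26d$ and its average load at most $16\Lambda(\sigma)$.
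\end{theorem}

\begin{proof}
Run the protocol of Theorem~\ref{thm:upper}. If $\kappa d$ packets have been sent in a step, stop updating the predictor for that step and obtain $\hat y(k)$ from the recovery procedure. By Lemma~\ref{lem:recovery}, no step has more than $2\kappa d$ packets. In every step, the number of packets is at most twice the number of predictor updates. All updates have $|r|\ge1$, so Lemma~\ref{lem:count} gives $\mu(\sigma)\le2\bar\mu(\sigma)$.

For the lower bound, suppose that a raw emulating protocol always sends fewer than $d$ packets in step~1. Take $w=0$, and let $\xi=Ux(1)$ range over $\R^d$. The possible lists of senders partition $\R^d$ into finitely many Borel sets. Let $\Omega$ be one of them, and choose $f\ne0$ with $\tilde C_if=0$ for all senders $i$ in its list.

Two points $\xi,\xi'\in\Omega$ on a line parallel to $f$ produce the same record. By \eqref{eq:emul}, $|\tilde C_i(\xi-\xi')|\le2$ for all $i\in\N_N$. Since $\tilde C$ is injective, these lines meet $\Omega$ in sets of uniformly bounded diameter. By Fubini's theorem, $\Omega$ meets the ball of radius $R$ in volume $O(R^{d-1})$. Finitely many such sets cannot cover the ball for large $R$.
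\end{proof}

For any number of sensors, a bus that carries $2\kappa n$ measurements per step thus suffices for the guarantee \eqref{eq:ebound}, however large the process disturbance is.

\section{Distributed control}

The results carry over to feedback. Let $A+BF$ be stable, and let each actuator apply its own components of $u(k)=F\hat x(k)$.

\begin{corollary}
With this feedback, the protocols of Theorems~\ref{thm:upper}, \ref{thm:main} and~\ref{thm:peak} keep their load bounds, and no inputs are transmitted. If $v$ is bounded, then $x$ is bounded.
\end{corollary}

\begin{proof}
The record determines $\hat y$, hence $\hat x$ and $u$, as Assumption~\ref{ass:bus} requires. For bounded $v$, the error $x-\xc$ is bounded because $\Phi$ is stable and $w$ is bounded. By \eqref{eq:ebound}, so is $x-\hat x$. The claim follows from
\[
x(k)=(A+BF)x(k-1)-BF\big(x(k-1)-\hat x(k-1)\big)+v(k-1).\qedhere
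\]
\end{proof}

\section{Examples}

The examples below show that overhearing cannot be dispensed with, and that the gap $\log N$ in Theorem~\ref{thm:main} is real. In all of them $B=0$. We start with a simple observation.

\begin{lemma}\label{lem:silent}
Let two runs of an emulating protocol have the same measurements through step $k$, except for $y_i(k)$. If sensor $i$ sends nothing at step $k$ in either run, the two values of $y_i(k)$ differ by at most $2$.
\end{lemma}

\begin{proof}
By induction over the packets, the other sensors make the same requests in both runs, and the same request wins. The records are equal, so both values are within $1$ of the same $\hat y_i(k)$.
\end{proof}

\subsection{Schedules and simultaneous triggers}

Call a protocol \emph{scheduled} if the time and the record determine who sends next and when the step ends. This includes periodic transmission, variance-based triggering \cite{TrDA14}, and polling that adapts to the received data. Call it \emph{simultaneous} if whether a sensor sends in step $k$ depends only on $k$, its own measurements, and the record of earlier steps. The schemes of \cite{Tr17,MuTr18} are simultaneous. Payloads are unrestricted in both classes.

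\begin{theorem}\label{thm:sep}
Let $\theta=1/2$ and $\sigma=1$. For every $N\ge2$ there is a system with $N$ sensors and order $n=\lceil144\ln N\rceil$ such that:
\begin{enumerate}
\item the protocol of Theorem~\ref{thm:upper}, with $\eta=1/2$, has average load less than $6$;
\item every scheduled emulating protocol has average load at least $N$;
\item every simultaneous emulating protocol has average load at least $N/(450n)$ and peak load at least $N/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $A=0$ and unit rows with $|C_iC_j\tp|\le1/6$ for $i\ne j$. Such rows exist: for independent uniform entries $\pm n^{-1/2}$, Hoeffding's inequality bounds the probability of failure by $N(N-1)e^{-n/72}<1$.

(i) We have $J(S(p))=\frac12\log\det(I+S(p))\le\frac12(\log e)\tr S(p)=\frac12\log e$. Hence $8\Lambda(1)\le4\log e<6$.

For the other two claims, note that $x(k)=v(k-1)$ can be chosen freely in each step. Compare the state $x$ without noise to the state $x+3C_i\tp$ with noise $w_i=0$ and $w_j=-3C_jC_i\tp$ for $j\ne i$. This noise satisfies Assumption~\ref{ass:noise}. The two measurement vectors differ only in $y_i$, and there by $3$.

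(ii) If sensor $i$ is not scheduled in the first case, the record develops identically in the second case. This contradicts Lemma~\ref{lem:silent}. So all sensors send in every noise-free step.

(iii) Fix the past, and let $Z_i\subset\R$ be the set of values of $y_i(k)$ for which sensor $i$ is silent. By the comparison above and Lemma~\ref{lem:silent}, $Z_i$ never contains both $a$ and $a+3$. Let $w(k)=0$, and let $x(k)$ be centered Gaussian with covariance $9I$. Then
\[
\Pr(y_i\in Z_i)+\Pr(y_i+3\in Z_i)\le1 .
\]
The two terms differ by at most the total variation distance between normal laws of variance $9$ with means $0$ and $3$. This distance is at most $1/\sqrt{2\pi}<0.4$. So each sensor sends with probability at least $0.3$.

By Markov's inequality, $\|x(k)\|^2>90n$ has probability at most $0.1$. Hence some $x(k)$ with $\|x(k)\|^2\le90n$ makes at least $N/5$ sensors send. Choosing such a state in each of the first $\lfloor T/(90n)\rfloor$ steps, and zero afterwards, gives an admissible run.
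\end{proof}

\subsection{Sharpness of the main bounds}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item Let $A=0$, $C=I\in\R^{N\times N}$ and $\sigma^2\le N$. Every emulating protocol, with any payloads, has $\mu(\sigma)\ge\Lambda(\sigma)\ln2$.
\item Let $\theta=1/2$. There are systems with arbitrarily large $N$ and $\mu_1^\star(1)\le300\,\Lambda(1)/\log N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix the past and $a>1$. Let $w(k)=0$ and $x(k)\in\{\pm a\}^N$. By Lemma~\ref{lem:silent}, each sensor sends for at least half of these states. So one of the states causes at least $N/2$ packets. This can be repeated in $\lfloor\sigma^2T/(a^2N)\rfloor\le T$ steps. Letting $a\downarrow1$ gives $\mu(\sigma)\ge\sigma^2/2$. As in the previous proof, $\Lambda(\sigma)\le\sigma^2/(2\ln2)$.

(ii) Let $A=2I\in\R^{n\times n}$. Let the $C_i$ be unit rows that form a $\frac12$-net of the unit sphere, with $n\le N\le5^n$. Then $\max_i|C_i\xi|\ge\frac78\|\xi\|$ for all $\xi$, and $\Lambda(1)\ge h(A)=n\ge\log N/\log5$.

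The agents keep a vector $z$, initially zero, and double it at the start of each step. While some sensor has $|r|\ge1$, where $r=y_i-C_iz$, one such sensor sends $\sgn r$, and all agents add $\frac12\sgn(r)C_i\tp$ to $z$. Since $\sgn(r)\,C_i(x-z)\ge\frac12$, each packet decreases $\|x-z\|^2$ by at least $\frac14$.

At the end of the step, $\hat y=Cz$ satisfies \eqref{eq:emul}. Moreover, $|C_i(x-z)|\le\frac32$ for all $i$, so $\|x-z\|^2\le(12/7)^2<3$. Each step $k\ge2$ thus starts with $\|x-z\|^2\le24+2\|v(k-1)\|^2$ and takes at most $96+8\|v(k-1)\|^2$ packets. Step~1 takes at most $32\|x(0)\|^2+8\|v(0)\|^2$ packets. Therefore $\mu_1^\star(1)\le128$. The claim follows from $128\log5<300$.
\end{proof}

\section{Concluding remarks}

For disturbances of bounded power and noise bounded away from the thresholds, the traffic needed for emulation can be estimated from the model before any protocol is chosen. With packets of fixed size, the average load is $\Lambda$ up to a logarithmic factor. With raw packets, the peak load is $\rank C$ up to a factor depending on $\theta$. The reference observer and its error bound are those of \cite{Tr17}. What makes the load independent of the number of sensors is that each sensor listens to the bus before it decides.

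The results have limits. The upper bounds assume exact arithmetic and a lossless bus, so that all copies of the predictor agree; the disturbed copies analyzed in \cite{Tr17} are not covered. The lower bounds concern deterministic protocols, and those on the average load use the whole class \eqref{eq:power}. If the disturbance is also bounded in amplitude, the upper bounds remain valid but need not be tight.

\end{document}
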